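\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\leqs}{\leqslant}
\newcommand{\geqs}{\geqslant}
\newcommand{\yt}{\tilde{y}}
\newcommand{\Et}{\tilde{E}}
\newcommand{\rlin}{r^{\mathsf{lin}}}

\title{On a short convergence proof for nonlinear waveform relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To solve a nonlinear system of ordinary differential equations on a whole
time interval, one can use a waveform relaxation which treats a linear part
exactly and takes the nonlinear remainder from the previous iterate.
Botchev proved linear and superlinear error bounds for this method. He assumed
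that the remainders have a common global Lipschitz constant and that the
linear propagators have a common bound $Ce^{-\omega t}$, $\omega\geqs0$.
We give a shorter proof, with the same assumptions and constants.
In an exponentially rescaled form of the classical Picard--Lindel\"of
argument, all these bounds follow from integrating one chain of inequalities.
With a Gronwall lemma added, the argument covers inexact iterations.
If a relative inner residual test holds throughout the time interval,
their errors decay factorially for every finite interval length and every
fixed tolerance.
\end{abstract}

\section{Introduction}

Space discretization of evolution equations produces large, often stiff,
systems of ordinary differential equations (ODEs). These are usually advanced
step by step with an implicit or exponential scheme~\cite{HO}.
Waveform relaxation~\cite{LRS,MN} offers an alternative in which an
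approximate trajectory is improved on an entire time interval at once.
In the variant of interest here, each iteration is a linear initial-value
problem (IVP). It can therefore be combined with block Krylov subspace solvers
and with the time-parallel PARAEXP method~\cite{GG,KBG}.

Convergence of this variant is analyzed by Botchev~\cite{B}. His main result
has two parts. The first is a one-step error bound, with convergence on
sufficiently short intervals~\cite[Proposition~1]{B}. The second is a
superlinear bound in terms of the functions $\varphi_k$ of exponential
integration~\cite[Proposition~2]{B}. As noted there, the proof of the second
part follows the one for linear problems in~\cite[Theorem~5.1]{BGH}, and
inexact linear iterations are treated in~\cite[Theorem~2]{BOT}.

Factorial error bounds as such are much older. They go back to Picard and
Lindel\"of~\cite{Lin}; for waveform relaxation see, in particular,
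Nevanlinna~\cite{Nev}, Bellen and Zennaro~\cite{BZ}, and Zubik-Kowal and
Vandewalle~\cite{ZV}. The more recent bounds
in~\cite[Proposition~2.1]{KSLD} and~\cite[Theorem~1]{PaPi} grow exponentially
with the norm of the linear part, so they do not give the estimates
of~\cite{B}. Bielecki's weighted norms~\cite{Bie} prove convergence very
quickly, but with weaker constants. We compare the proofs in
Remarks~\ref{R:compare} and~\ref{R:other}.

The purpose of this note is to prove both parts of Botchev's result by one
argument of a few lines. Once the error is multiplied by $e^{\omega t}$,
an iteration acts on its norm as a plain integration, and the damping rate
$\omega$ remains only in the starting error. We compare the bounds
\emph{before} integrating, where the comparison reads
$e^{\omega s}\leqs e^{\omega t}$ for $s\leqs t$. Then no function $\varphi_k$
has to be estimated, and no separate contraction argument is needed.
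This is the simplest proof of the full statement that we know. The gain is one
of economy, and the tools are classical: repeated integration is the
Picard--Lindel\"of device, and the factor $e^{\omega t}$ is familiar from the
proof of linearized stability~\cite[Chapter~13]{CL}. For $\omega=0$ the proof
reduces to the textbook one.

Section~\ref{s:setting} fixes the assumptions, and Section~\ref{s:conv}
contains the main result and its complete proof. The rest is supplementary.
In Sections~\ref{s:res} and~\ref{s:inex} we recover the residual and inexact
iteration estimates of~\cite[Propositions~3--5]{B} and give versions without
smallness conditions. Section~\ref{s:test} tests sharpness on a scalar
problem, and Section~\ref{s:concl} concludes.

\section{The iteration and its error bounds}

\subsection{Setting and assumptions}
\label{s:setting}

Let $T>0$ and $v\in\Rr^N$, and let $y$ solve
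\begin{equation}
\label{ivp}
y'(t)=\Phi(t,y(t)),\qquad y(0)=v,\qquad t\in[0,T].
\end{equation}
For each $k=0,1,\dots$ we are given a splitting
\[
\Phi(t,x)=-A_kx+f_k(x)+g(t),
\]
where $A_k\in\Rr^{N\times N}$, $f_k:\Rr^N\to\Rr^N$, and $g$ is integrable on
$[0,T]$. We fix any vector norm and its induced matrix norm.
The assumptions are those of~\cite{B}: there are constants $L\geqs0$, $C>0$
and $\omega\geqs0$, independent of $k$, such that
\begin{align}
\label{L}
\|f_k(x)-f_k(z)\|&\leqs L\|x-z\|, && x,z\in\Rr^N,\\
\label{A}
\|\exp(-tA_k)\|&\leqs Ce^{-\omega t}, && t\geqs0.
\end{align}
Solutions are understood to be absolutely continuous, and relations involving
their derivatives hold almost everywhere. We use the variation-of-constants
formula in the form
\begin{equation}
\label{voc}
\epsilon'=-A_k\epsilon+d,\quad \epsilon(0)=0
\qquad\Longrightarrow\qquad
\epsilon(t)=\int_0^t\exp(-(t-s)A_k)\,d(s)\dd s .
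\end{equation}
The bounds involve the entire functions
\begin{equation}
\label{phi}
\varphi_k(z)=\sum_{j=0}^{\infty}\frac{z^j}{(j+k)!},\qquad k=0,1,\dots .
\end{equation}
They are the same as in~\cite{B}, since the series satisfy $\varphi_0(z)=e^z$
and $\varphi_{k+1}(z)=(\varphi_k(z)-\varphi_k(0))/z$. Finally, we write
$(Ju)(t)=\int_0^tu(s)\dd s$. Pointwise inequalities on an interval $[0,t]$ are
preserved by $J$.

\subsection{Linear and superlinear convergence}
\label{s:conv}

Starting from any continuous $y_0:[0,T]\to\Rr^N$, waveform relaxation computes
\begin{equation}
\label{wr}
y_{k+1}'=-A_ky_{k+1}+f_k(y_k)+g,\qquad y_{k+1}(0)=v,\qquad k=0,1,\dots .
\end{equation}
Put $\epsilon_k=y-y_k$ and $E_k(t)=\max_{s\in[0,t]}\|\epsilon_k(s)\|$.
The next statement contains Propositions~1 and~2 of~\cite{B} as the cases
$k=1$ and $m=0$, respectively.

\begin{proposition}
\label{P:main}
Under assumptions~\eqref{L} and~\eqref{A}, the errors of
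iteration~\eqref{wr} satisfy, for all $m\geqs0$, $k\geqs1$ and $t\in[0,T]$,
\begin{equation}
\label{main}
\|\epsilon_{m+k}(t)\|
\leqs (CL)^k\,t^ke^{-\omega t}\varphi_k(\omega t)\,E_m(t)
\leqs \frac{(CLt)^k}{k!}\,E_m(t).
\end{equation}
In particular,
\begin{equation}
\label{onestep}
\|\epsilon_{m+1}(t)\|\leqs CL\,t\varphi_1(-\omega t)\,E_m(t),
\end{equation}
and $y_k\to y$ uniformly on $[0,T]$, whether or not
$CLT\varphi_1(-\omega T)<1$.
\end{proposition}

\begin{proof}
Let $u_i(t)=e^{\omega t}\|\epsilon_i(t)\|$. We have
$\epsilon_{i+1}'=-A_i\epsilon_{i+1}+f_i(y)-f_i(y_i)$ and
$\epsilon_{i+1}(0)=0$, so \eqref{L}--\eqref{voc} give
\[
u_{i+1}(t)\leqs e^{\omega t}\int_0^tCe^{-\omega(t-s)}L\|\epsilon_i(s)\|\dd s
=CL\,(Ju_i)(t).
\]
Hence $u_{m+k}\leqs(CL)^kJ^ku_m$. Now fix $t$ and integrate the inequalities
\begin{equation}
\label{chain}
u_m(s)\leqs E_m(t)\,e^{\omega s}\leqs E_m(t)\,e^{\omega t},
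\qquad s\in[0,t],
\end{equation}
$k$ times with respect to $s$. Since $J^k$ turns $s^j/j!$ into
$s^{j+k}/(j+k)!$ and the exponential series converges uniformly on $[0,t]$,
the result is
\[
(J^ku_m)(t)\leqs E_m(t)\sum_{j=0}^\infty\frac{\omega^jt^{j+k}}{(j+k)!}
\leqs E_m(t)\,e^{\omega t}\frac{t^k}{k!}.
\]
The sum is $t^k\varphi_k(\omega t)$, and multiplication by
$(CL)^ke^{-\omega t}$ proves~\eqref{main}. The case $k=1$ is~\eqref{onestep},
because $e^{-z}\varphi_1(z)=(1-e^{-z})/z=\varphi_1(-z)$. Uniform convergence
follows from $(CLT)^k/k!\to0$.
\end{proof}

\begin{remark}
\label{R:compare}
The use of~\eqref{voc} at the start is common to our proof and to that
of~\cite{B}. The latter then derives the one-step bound and obtains a
contraction from the monotonicity of $t\varphi_1(-\omega t)$. Next it verifies
the superlinear formula by an induction, which carries nested maxima and uses
an integral recurrence for $\varphi_k$. It ends with the inequality
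$e^{-x}\varphi_k(x)\leqs1/k!$, $x\geqs0$, whose verification is left to the
reader. Here the integration of~\eqref{chain} replaces all these stages.
A maximum is taken only once, the formula need not be known in advance, and
the inequality for $\varphi_k$ is a by-product.
\end{remark}

\begin{remark}
\label{R:other}
There are two other standard routes. With iterated kernels (cf.~\cite{Nev}),
one computes the convolution powers of $e^{-\omega t}$ and then needs an
integral representation of $\varphi_k$ to arrive at~\eqref{main}.
The rescaling makes both steps unnecessary. In Bielecki's norm
$\max_{s\in[0,t]}e^{-\lambda s}\|\epsilon(s)\|$, $\lambda>0$, an iteration
multiplies the error by at most $CL/(\lambda+\omega)$. This proves
convergence, but not~\eqref{main}. Indeed, for $\omega=0$ and $t>0$ the best
resulting factor is $\min_\lambda e^{\lambda t}(CL/\lambda)^k=(eCLt/k)^k$,
which is asymptotically $\sqrt{2\pi k}$ times the factor in~\eqref{main}.
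\end{remark}

\subsection{The nonlinear residual}
\label{s:res}

In the two remaining error equations the forcing term depends on the error
being estimated. The following form of Gronwall's lemma says that this only
shifts $\omega$. We abbreviate
\[
q(t)=C\int_0^te^{-\omega s}\dd s=Ct\varphi_1(-\omega t).
\]

\begin{lemma}
\label{L:shift}
Let $\epsilon'=-A_k\epsilon+d$ on $[0,T]$, with $\epsilon(0)=0$ and $A_k$
satisfying~\eqref{A}, and put $E(t)=\max_{s\in[0,t]}\|\epsilon(s)\|$. Suppose
that $\|d\|\leqs b+\ell E$, where $\ell\geqs0$ is a constant and $b\geqs0$ is
continuous and nondecreasing. Then, with $\nu=\omega-C\ell$ and for
$t\in[0,T]$,
\begin{equation}
\label{shift}
e^{\nu t}E(t)\leqs C\int_0^te^{\nu s}b(s)\dd s,
\qquad
\bigl(1-\ell q(t)\bigr)E(t)\leqs q(t)b(t).
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{A} and~\eqref{voc}, $\|\epsilon(t)\|$ is at most
\[
h(t)=C\int_0^te^{-\omega(t-s)}(b+\ell E)(s)\dd s
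    =C\int_0^te^{-\omega s}(b+\ell E)(t-s)\dd s .
\]
The function $b+\ell E$ is nonnegative and nondecreasing. By the second
integral, so is $h$, and $E\leqs h\leqs q\,(b+\ell E)$. This gives the second
bound. By the first integral,
$h'=-\omega h+Cb+C\ell E\leqs-\nu h+Cb$, that is,
$(e^{\nu t}h)'\leqs Ce^{\nu t}b$. Integrating from $h(0)=0$ gives the first
bound.
\end{proof}

For $k\geqs1$, the residual of the iterate $y_k$ in~\eqref{wr} is
\[
r_k(t)=\Phi(t,y_k(t))-y_k'(t)=f_{k-1}(y_k(t))-f_{k-1}(y_{k-1}(t)).
\]
We set $R_k(t)=\max_{s\in[0,t]}\|r_k(s)\|$.

\begin{proposition}
\label{P:res}
Under assumptions~\eqref{L} and~\eqref{A}, for $k\geqs1$ and $t\in[0,T]$,
\begin{align}
\label{res1}
E_k(t)&\leqs Ct\varphi_1\bigl((CL-\omega)t\bigr)R_k(t),\\
\label{res2}
E_k(t)&\leqs\frac{q(t)}{1-Lq(t)}\,R_k(t)\qquad\text{if } Lq(t)<1,\\
\label{res3}
\|r_k(t)\|&\leqs L\bigl(1+Lq(t)\bigr)E_{k-1}(t).
\end{align}
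\end{proposition}

\begin{proof}
We have $\epsilon_k'=-A_{k-1}\epsilon_k+f_{k-1}(y)-f_{k-1}(y_k)+r_k$, so
Lemma~\ref{L:shift} applies with $b=R_k$ and $\ell=L$. Its first bound
gives~\eqref{res1}, because $R_k(s)\leqs R_k(t)$ for $s\leqs t$ and
$\int_0^te^{-\nu(t-s)}\dd s=t\varphi_1(-\nu t)$. Its second bound
gives~\eqref{res2}. For~\eqref{res3}, insert~\eqref{onestep} into
$\|r_k\|\leqs L(\|\epsilon_k\|+\|\epsilon_{k-1}\|)$.
\end{proof}

\begin{remark}
Estimates~\eqref{res2} and~\eqref{res3} are those
of~\cite[Propositions~3 and~4]{B}. The versions stated there with a constant
$\delta$, where $Lq(T)\leqs\delta<1$, follow because $q$ is increasing.
Estimate~\eqref{res1} is a defect bound of the usual Gronwall type and needs
no restriction on $T$.
\end{remark}

\subsection{Inexact inner solves}
\label{s:inex}

Suppose now that the linear problems~\eqref{wr} are solved approximately.
Let $\yt_0$ be continuous, and let $\yt_1,\yt_2,\dots$ be absolutely
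continuous functions with initial value $v$. Their inner residuals are
\[
\rlin_{k+1}=-A_k\yt_{k+1}+f_k(\yt_k)+g-\yt_{k+1}' .
\]
As in~\cite{B}, we require, with a fixed tolerance $\eta$, that
\begin{equation}
\label{test}
\|\rlin_{k+1}(t)\|\leqs\eta L\max_{s\in[0,t]}\|\yt_{k+1}(s)-\yt_k(s)\|,
\qquad t\in[0,T],\quad k\geqs0.
\end{equation}
The other test considered in~\cite{B} has
$\eta\max_{s\in[0,t]}\|f_k(\yt_{k+1}(s))-f_k(\yt_k(s))\|$ on the right, and it
implies~\eqref{test} by~\eqref{L}. Put
$\Et_k(t)=\max_{s\in[0,t]}\|y(s)-\yt_k(s)\|$.

\begin{proposition}
\label{P:inex}
Assume~\eqref{L}, \eqref{A} and~\eqref{test}, with any $\eta\geqs0$, and set
$\alpha=(1+\eta)CL$ and $\nu=\omega-\eta CL$. Then, for $k\geqs0$ and
$t\in[0,T]$,
\begin{equation}
\label{inex1}
\Et_k(t)\leqs(\alpha t)^ke^{-\nu t}\varphi_k(\nu t)\,\Et_0(t)
\leqs\max\{1,e^{-\nu t}\}\frac{(\alpha t)^k}{k!}\,\Et_0(t).
\end{equation}
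Thus $\yt_k\to y$ uniformly on $[0,T]$. If $\eta Lq(t)<1$, then also
\begin{equation}
\label{inex2}
\Et_{k+1}(t)\leqs\frac{(1+\eta)Lq(t)}{1-\eta Lq(t)}\,\Et_k(t).
\end{equation}
\end{proposition}

\begin{proof}
The error $\epsilon=y-\yt_{k+1}$ solves $\epsilon'=-A_k\epsilon+d$,
$\epsilon(0)=0$, with $d=f_k(y)-f_k(\yt_k)+\rlin_{k+1}$.
By~\eqref{L}, \eqref{test} and the triangle inequality,
\[
\|d\|\leqs(1+\eta)L\Et_k+\eta L\Et_{k+1}.
\]
Apply Lemma~\ref{L:shift} with $b=(1+\eta)L\Et_k$ and $\ell=\eta L$.
Its second bound is~\eqref{inex2}. Its first bound says that the functions
$u_k(t)=e^{\nu t}\Et_k(t)$ satisfy $u_{k+1}\leqs\alpha Ju_k$, whence
$u_k\leqs\alpha^kJ^ku_0$. To obtain~\eqref{inex1}, integrate
\[
u_0(s)\leqs\Et_0(t)\,e^{\nu s}\leqs\Et_0(t)\max\{1,e^{\nu t}\},
\qquad s\in[0,t],
\]
$k$ times, as was done with~\eqref{chain}, and multiply by
$\alpha^ke^{-\nu t}$.
\end{proof}

\begin{remark}
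Estimate~\eqref{inex2} is that of~\cite[Proposition~5]{B}, where convergence
is deduced for $Lq(T)\leqs\delta<1$ and
$\eta<\min\{1,(1-\delta)/(2\delta)\}$. By~\eqref{inex1}, neither restriction
is needed for convergence, although without them the error may grow at first.
The proof uses~\eqref{test} on the whole interval. It does not cover a
stopping test imposed only at $t=T$.
\end{remark}

\section{A scalar test problem}
\label{s:test}

The bounds can be checked against an exactly solvable example. Take $N=1$,
$A_k=\omega$, $f_k(x)=-Lx$, $g=0$ and $v=0$, so that $C=1$ and $y\equiv0$.
With $\alpha$ and $\nu$ as in Proposition~\ref{P:inex}, define
\[
\yt_{k+1}'=-\nu\yt_{k+1}-\alpha\yt_k,\qquad\yt_{k+1}(0)=0 .
\]
Then $\rlin_{k+1}=-\eta L(\yt_{k+1}-\yt_k)$, so~\eqref{test} holds, and
$\eta=0$ gives the exact iteration~\eqref{wr}. The functions
$w_k(t)=e^{\nu t}\yt_k(t)$ satisfy $w_{k+1}=-\alpha Jw_k$. For $\yt_0\equiv1$
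we therefore get
\[
|\yt_k(t)|=(\alpha t)^ke^{-\nu t}\varphi_k(\nu t).
\]
Thus the first inequality in~\eqref{inex1} is an equality, and for $\eta=0$ so
is the first inequality in~\eqref{main} with $m=0$. If the initial guess must
satisfy $\yt_0(0)=v$, as in~\cite{B}, the same values are approached with
$\yt_0(t)=\min\{1,nt\}$ as $n\to\infty$. Hence, for $C=1$, the factors in
these two bounds cannot be reduced.

\section{Conclusions}
\label{s:concl}

Under the global Lipschitz condition~\eqref{L} and the propagator
bound~\eqref{A}, the linear and superlinear estimates of~\cite{B} both come
from integrating the chain~\eqref{chain}. The argument loses nothing in the
constants and allows the splitting to change at every iteration.
For inner solves satisfying~\eqref{test}, the same $\varphi_k$ bound holds
with $L$ replaced by $(1+\eta)L$ and $\omega$ by $\omega-\eta CL$.

The analysis shares the limitations of the one in~\cite{B}. It concerns
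continuous time, and for remainders that are only locally Lipschitz one must
show separately that the solution and the iterates stay in a region
where~\eqref{L} holds.

\end{document}
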